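\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{ex}[theorem]{Example}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\F{\mathbb{F}}
\def\Z{\mathbb{Z}}
\def\cQ{\mathcal{Q}}
\def\cC{\mathcal{C}}
\def\e{\mathbf{e}}
\def\eps{\varepsilon}
\DeclareMathOperator{\soc}{soc}
\DeclareMathOperator{\dist}{dist}

\title[Cone reductions for multifacility ordered median problems]{Cone reductions and lower bounds for continuous multifacility ordered median location problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine, up to a factor depending only on the dimension, how many three-dimensional second order cones are needed to model exactly the objective function of the multiple allocation multifacility ordered median problem. For demand points in general position, a bounded domain and an $\ell_\tau$-norm with $\tau=r/s>1$, the answer is $\Theta(K\log r)$, where $K$ is the number of nonzero weights. It does not depend on the number of demand points. For the single allocation problem with $p$ facilities and $k$ nonzero weights, the worst case is $\Theta((k+p)\log r)$. We also show that the cost of each weight grows linearly with the dimension if $\tau$ is not an integer, while three cones per weight suffice, up to an additive term, for the Euclidean norm in any dimension.
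\end{abstract}

\maketitle

\section{Introduction}

Conic programming has become a standard tool in continuous location. It is well suited to ordered median objectives \cite{NP05}, in which the distances to the $n$ demand points are sorted and the $l$-th largest is multiplied by a weight $\lambda_l$. Extending their work on one facility \cite{BPS14}, Blanco, Puerto and El-Haj Ben-Ali \cite{BPS16} gave exact second order cone formulations for $p$ facilities in $\R^d$ and any $\ell_\tau$-norm with $\tau=r/s$. Their multiple allocation model has at most $4(np+p^2)d\log r$ small conic constraints. Their single allocation model is a mixed integer program with $O(npd\log r)$ of them.
\medskip

Later work has reduced the cost of a single norm. Wang \cite{Wang}, building on \cite{MVYK}, showed that $v^r\le\varsigma^su^{r-s}$ can be written with $\lceil\log_2r\rceil$ cones, and Blanco and Mart\'inez-Ant\'on \cite{BM24} computed minimal representations of generalized power cones. Minimality refers there to representations built from mediated sets. For arbitrary lifts, \cite[Theorem 16]{Wang} gives a lower bound that does not grow with $r$. The allocation constraints have also been reformulated (see \cite{BLM26} and the references therein). As far as we know, all the exact formulations in this literature spend a separate group of cones on each demand point.
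\medskip

However, an ordered median function ignores most of the distances when most of its weights vanish. The center uses one distance at each location, and the $k$-centrum uses $k$. Which ones are used depends on the location, so no demand point can be discarded in advance. It is thus natural to ask whether a formulation has to pay for every demand point, or only for every nonzero weight.
\medskip

In this paper we show that, for demand points in general position and facilities in a box, it only has to pay for the nonzero weights. Different demand points can take turns in using the same cone, with no loss of exactness and with no integer variables. In fixed dimension, the multiple allocation problem with $K$ nonzero weights needs $\Theta(K\log r)$ cones (Theorems \ref{th:upper} and \ref{th:lower}). For instance, the planar Euclidean $k$-centrum with $k\ge3$ needs between $k/2$ and $k+2$ cones, whatever $n$ is. The lower bound allows any number of linear constraints and of integer variables. With $O(\log n)$ times more cones we also keep the number of linear constraints small (Theorem \ref{th:compact}). The single allocation problem is treated in Theorem \ref{th:single}. Finally, the factor $d$ in the count of \cite{BPS16} is necessary if $\tau$ is not an integer, but not if $\tau=2$: the Weber function of $n$ points needs at most $3n+c_d$ cones, instead of the usual $(d-1)n$ (Theorem \ref{th:euclid}).
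\medskip

Our constructions start from the folding idea of Ben-Tal and Nemirovski \cite{BN01}, in the sawtooth form of \cite{Yar,BHH}. In those papers folding gives an approximation, while here the remainder is kept and passed to a shared cone. Local representations were glued by Helton and Nie \cite{HN09}, but their gluing adds up the sizes. Lower bounds through algebraic degree are due to Gouveia, Parrilo and Thomas \cite{GPT} and to Fawzi and Safey El Din \cite{FS}, who count the linear constraints too. Degrees of generic conic programs are studied in \cite{NR09}, and the degree of a planar sum of Euclidean distances is computed in \cite{NPS}.

\section{Preliminaries}\label{sec:prelim}

In this section we fix the notation and say what is being counted. Throughout, $d\ge2$, $\tau=r/s>1$ with $\gcd(r,s)=1$, and $[n]=\{1,\dots,n\}$. The demand points $a_1,\dots,a_n\in\R^d$ have weights $\omega_i>0$. We write $d_i(x)=\omega_i\|x-a_i\|_\tau$, and $d_{(1)}(x)\ge\dots\ge d_{(n)}(x)$ for the sorted values. Facilities range over a full-dimensional box $P$ that contains the demand points. This does not change the optimal values, because the projection onto $P$ increases no $\ell_\tau$-distance.

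By a \emph{cone} we mean either of the linearly isomorphic sets
\[
\cQ=\Big\{X\in\R^3:\sqrt{X_1^2+X_2^2}\le X_3\Big\},\qquad
\cC=\{z\in\R^3:z_1^2\le z_2z_3,\ z_2,z_3\ge0\}.
\]
A $2\times2$ linear matrix inequality is also one cone. We put $\e=(0,0,1)$.

Let $g$ be a function on a polytope $R$. A \emph{formulation of $g$ with $m$ cones} consists of finitely many linear inequalities in $(x,t,w)$ and $m$ constraints $G_\alpha(x,t,w)\in\cQ$, with $G_\alpha$ affine, whose feasible set projects onto $\{(x,t):x\in R,\ t\ge g(x)\}$. The coefficients are real. We denote by $\soc(g)$ the least such $m$, and by $\soc_\Z(g)$ the least $m$ when some coordinates of $w$ may be required to be integer. A formulation in this sense remains exact when constraints on the facilities are added.

A formulation is \emph{bounded} if it comes with feasible points $(x,g(x),w(x))$, $x\in R$, such that the maps $X_\alpha(x)=G_\alpha(x,g(x),w(x))$ are bounded. We call $\alpha$ the \emph{label} of the cone. Cones of different formulations may be given the same label only if their maps $X_\alpha$ agree on the common domain. We set $X_\alpha=0$ where it is not defined.

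The inequality $\|y\|_\tau\le u$ holds if and only if there are $v_h,\varsigma_h\ge0$ with $|y_h|\le v_h$, $v_h^r\le\varsigma_h^su^{r-s}$ and $\sum_h\varsigma_h\le u$ \cite{BPS14}. Each power inequality takes $\lceil\log_2r\rceil$ cones \cite[Corollary 21]{Wang}, and when it is tight its auxiliary variables can be taken to be weighted geometric means of $\varsigma_h$ and $u$. For $\tau=2$ one can instead add one coordinate at a time. Hence the norm has, on any polytope, a bounded formulation with $\kappa$ cones, where
\[
\kappa=d\lceil\log_2r\rceil\quad\text{if }\tau\ne2,\qquad\kappa=d-1\quad\text{if }\tau=2.
\]
The cones in the resulting formulation of $d_i$ are labelled $(i,\nu)$, $\nu\in[\kappa]$.

We use the following facts on semialgebraic sets \cite{BCR}. Semialgebraic maps do not increase dimension. For $S\neq\emptyset$ one has $\dim(\overline S\setminus S)<\dim S=\dim\overline S$. A semialgebraic function of $\eps>0$ is analytic on some interval $(0,\eps_0)$. We also use B\'ezout's inequality \cite{Fulton}: a complex affine variety of degree $b$ meets an affine subspace in at most $b$ isolated points. Degrees multiply under Cartesian products.

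The \emph{multiplicity} of a finite family of sets is the largest number of them with a common point. By compactness, closed subsets of $P$ keep their multiplicity when they are replaced by small enough neighborhoods.

Let $\Pi(y,T)$ be the irreducible complex polynomial that vanishes on the graph of $\|y\|_\tau$ over the positive orthant. It is homogeneous, since that graph is invariant under scaling.

\begin{lemma}\label{lem:D}
The degree of $\Pi$ in $T$ is $D:=rs^{d-1}$.
\end{lemma}
\begin{proof}
Put $\theta_h=(y_h/y_1)^{1/s}$ for $h\ge2$ and $\rho=(1+\sum_h\theta_h^r)^{1/r}$, so that the norm is $T=y_1\rho^s$. The field $\C(y,T)$ is algebraic over $\C(y)$, hence closed under partial derivatives. It contains $\partial_hT/\partial_1T=\theta_h^{r-s}$ and $\theta_h^s$, and thus $\theta_h$. It contains $\rho^s$ and $\rho^r$, and thus $\rho$. So it equals $\C(y_1,\theta,\rho)$. Now $\C(y_1,\theta)$ has degree $s^{d-1}$ over $\C(y)$, and $\rho$ has degree $r$ over it by Eisenstein's criterion, because $1+\sum_h\theta_h^r$ is squarefree.
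\end{proof}

Let $\Sigma$ be the set of $y\in\C^d$ such that, after some change of signs of the coordinates, the leading coefficient or the discriminant of $\Pi(y,\cdot)$ vanishes. It is a proper algebraic subset, invariant under scaling. For $\tau=2$ its only real point is $0$. We say that the demand points are in \emph{general position} if:
\begin{enumerate}
\item[(G1)] they are distinct and no three are collinear;
\item[(G2)] $a_i-a_{i'}\notin\Sigma$ for $i\ne i'$;
\item[(G3)] for $p'\in\{1,p\}$ and all $x_1,\dots,x_{p'}\in\R^d$, the $n$ numbers $\omega_i\min_j\|x_j-a_i\|_\tau$ take at least $n-p'd$ distinct values.
\end{enumerate}

\begin{lemma}
For any weights $\omega_i>0$, general position holds for all $(a_1,\dots,a_n)$ outside a semialgebraic set of dimension less than $nd$.
\end{lemma}
\begin{proof}
This is clear for (G1) and (G2). Fix $x_1,\dots,x_{p'}$. If (G3) fails for them, then $p'd+1$ of the demand points lie on level sets of $a\mapsto\min_j\|x_j-a\|_\tau$ that are determined by the remaining points. These level sets have dimension at most $d-1$, so such configurations form a set of dimension at most $nd-p'd-1$. Letting the $x_j$ vary adds at most $p'd$.
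\end{proof}

General position is assumed in the rest of the paper.

\section{Cones in the multiple allocation ordered median location problem}\label{sec:multi}

The multiple allocation model of \cite{BPS16}, with non-interchangeable facilities, minimizes
\[
f^{NI}(x_1,\dots,x_p)=\sum_{j=1}^p\sum_{l=1}^n\lambda_{lj}d_{(l)}(x_j)+\sum_{j<j'}\mu_{jj'}\|x_j-x_{j'}\|_\tau ,
\]
where $\lambda_{1j}\ge\dots\ge\lambda_{nj}\ge0$ and $\mu_{jj'}\ge0$. We consider it on $P^p$. Let $k_j$ be the number of nonzero $\lambda$-weights of facility $j$, let $k_0$ be the number of nonzero $\mu$-weights, and let $K=k_0+k_1+\dots+k_p$.

For the upper bounds it is enough to study the term of one facility,
\[
f_\lambda(x)=\sum_{l=1}^k\lambda_ld_{(l)}(x)=\max_\sigma g_\sigma(x),\qquad g_\sigma=\sum_{l=1}^k\lambda_ld_{\sigma(l)},
\]
where $\lambda_1\ge\dots\ge\lambda_k>0$ and $\sigma$ ranges over the injections $[k]\to[n]$. Put
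\[
I(x)=\{i:d_i(x)\ge d_{(k)}(x)\},\qquad T_i=\{x\in P:i\in I(x)\}.
\]
The distances indexed by $I(x)$ take at most $k$ values, so (G3) gives
\begin{equation}\label{eq:active}
|I(x)|\le k+d .
\end{equation}
Also, $g_\sigma(x)=f_\lambda(x)$ implies $\sigma([k])\subseteq I(x)$, since otherwise an exchange of indices would increase $g_\sigma(x)$.

\subsection{Sharing cones}

The first step is to rewrite a formulation so that putting a wrong point in one of its cones does little harm. A \emph{polyhedral function} is one whose epigraph is a projection of a polyhedron.

\begin{lemma}\label{lem:damp}
There are maps $Z_L:\cQ\to\cC$, $L\ge1$, with $\|Z_L(X)\|_\infty\le2\|X\|_\infty$ and the following property. Let $g$ be a Lipschitz convex function on a polytope $R$, having a bounded formulation with label set $A$. Then there are a constant $c$, independent of $L$, and polyhedral functions $\Phi_L$ such that
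\begin{equation}\label{eq:damp}
g(x)\le\Phi_L(x,z)\le g(x)+c\,4^{-L}\max_{\alpha\in A}\|z_\alpha-Z_L(X_\alpha(x))\|_\infty
\end{equation}
for all $x\in R$ and $z\in\cC^A$. The function $\Phi_L$ is described by the linear constraints of the formulation and $O(L|A|)$ more.
\end{lemma}
\begin{proof}
For $X,z\in\R^3$ and $\delta\ge0$, let $\mathcal S(X,z,\delta)$ be the following polyhedral system in the auxiliary variables $a,b,\xi_l,\eta$:
\begin{gather*}
|X_1|\le a\le X_3,\qquad b=X_3+a,\qquad\xi_0=X_2,\qquad\xi_l\ge2|\xi_{l-1}|-b\quad(l\in[L]),\qquad\xi_L\le b,\\
X_3-a\ge\sum_{l=1}^L4^{-l}(2\xi_l+b)+4^{-L}\eta,\qquad\|(\xi_L,\eta,b)-z\|_\infty\le\delta .
\end{gather*}
If $b>0$, the inequalities $\xi_{l-1}^2\le(\xi_l+b)^2/4$ give, by induction,
\begin{equation}\label{eq:saw}
\frac{X_2^2}b\le\sum_{l=1}^L4^{-l}(2\xi_l+b)+4^{-L}\frac{\xi_L^2}b,
\end{equation}
with equality when $\xi_l=2|\xi_{l-1}|-b$ for all $l$.

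Let $X\in\cQ$. Take $a=|X_1|$, $\xi_l=2|\xi_{l-1}|-b$ and $\eta=\xi_L^2/b$, with $\eta=0$ if $X=0$. Define $Z_L(X)=(\xi_L,\eta,b)\in\cC$. We have $|\xi_l|\le b$ and $\eta\le b\le2X_3$. By the equality case of \eqref{eq:saw}, $\mathcal S(X,z,\delta)$ is solvable for every $\delta\ge\|z-Z_L(X)\|_\infty$.

Conversely, we claim that
\begin{equation}\label{eq:near}
z\in\cC\text{ and }\mathcal S(X,z,\delta)\text{ solvable}\quad\Longrightarrow\quad X+\delta'\e\in\cQ,\quad\text{where }\delta'=4^{1-L}\delta .
\end{equation}
If $b=0$, the system forces $X=0$. Otherwise $\theta=\xi_L/b\in[-1,1]$. From $z_2-2\theta z_1+\theta^2z_3\ge0$ we get $\eta-\xi_L^2/b=\eta-2\theta\xi_L+\theta^2b\ge-4\delta$. Then \eqref{eq:saw} gives $X_2^2\le(X_3-a+\delta')(X_3+a)$, and so $X_1^2+X_2^2\le X_3^2+\delta'(X_3+a)\le(X_3+\delta')^2$.

Now consider the formulation of $g$. If $G_\alpha$ maps the feasible set into the boundary of $\cQ$, its image lies in a ray, and we replace that cone by linear constraints. Averaging feasible points, we find a feasible $(x^0,t^0,w^0)$ and $\beta>0$ with $G_\alpha(x^0,t^0,w^0)-\beta\e\in\cQ$ for all the remaining $\alpha$. Suppose that $(x,t,w)$, with $x\in R$, satisfies the linear constraints and $G_\alpha(x,t,w)+\delta'\e\in\cQ$ for these $\alpha$. With $\theta=\delta'/\beta$, the point $\big((x,t,w)+\theta(x^0,t^0,w^0)\big)/(1+\theta)$ is feasible. If $M$ is a Lipschitz constant of $g$, it follows that
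\[
t+\theta t^0\ge(1+\theta)g(x)-\theta M\operatorname{diam}R .
\]
Hence $g(x)\le t+c_0\delta'$ for a constant $c_0>0$.

Let $\Phi_L(x,z)$ be the minimum of $t+c_04^{1-L}\delta$ subject to $x\in R$, $\delta\ge0$, the linear constraints and the systems $\mathcal S(G_\alpha(x,t,w),z_\alpha,\delta)$. The first inequality in \eqref{eq:damp} follows from \eqref{eq:near}. The second one follows, with $c=4c_0$, by taking $(t,w)=(g(x),w(x))$.
\end{proof}

The exact points $Z_L(X_\alpha(x))$ stay bounded as $L$ grows. Thus $\Phi_L(x,z)$ equals $g(x)$ for one choice of $z$, and it is a slight overestimate for all the other choices in a bounded set. A function that is not needed at $x$ can therefore lend its cones to another one.

To make this precise, let $f$ be convex on $P$. A \emph{piece} of $f$ is a Lipschitz convex function $g\le f$ on a polytope $R_g\subseteq P$, given with a bounded formulation with label set $A_g$. A \emph{tangent} is a pair $y=(g,\ell)$, where $\ell$ is affine on $\R^d$ and $\min_{R_g}(g-\ell)=0$. In the next result, $\pi_y$ tells which cones the tangent $y$ reads, and $\iota_x$ tells which label each cone serves at the location $x$.

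\begin{prop}\label{pr:share}
Let $Y$ be a set of tangents, with finitely many pieces and bounded gradients, such that each $x\in P$ satisfies $\ell(x)=f(x)$ for some $(g,\ell)\in Y$. Suppose that there are $\gamma>0$, maps $\pi_y:A_g\to[N]$ for $y=(g,\ell)\in Y$, and maps $\iota_x$ from $[N]$ to the labels for $x\in P$, such that
\begin{equation}\label{eq:sched}
\ell(x)>f(x)-\gamma\quad\Longrightarrow\quad x\in R_g\ \text{ and }\ \iota_x(\pi_y(\alpha))=\alpha\ \text{ for all }\alpha\in A_g .
\end{equation}
Then $\soc(f)\le N$.
\end{prop}
\begin{proof}
Choose $\eta>0$ with $\eta\|x-x'\|_1\le\gamma/2$ for all $x,x'\in P$. Choose a finite $Y_0\subseteq Y$ such that for each $(g,\ell^*)\in Y$ there is $(g,\ell)\in Y_0$ with $\|\nabla\ell-\nabla\ell^*\|_\infty\le\eta$. Apply Lemma \ref{lem:damp} to all the pieces with a common $L$, and call the resulting functions $\Phi^g$. Take $L$ so large that the error term in \eqref{eq:damp} is at most $\gamma/2$ whenever each component of $z$ has the form $Z_L(X_{\alpha'}(x'))$. Consider the constraints $x\in P$, $z^1,\dots,z^N\in\cC$ and, for each $y=(g,\ell)\in Y_0$,
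\begin{equation}\label{eq:form}
x^y\in R_g,\qquad t\ge\Phi^g\big(x^y,(z^{\pi_y(\alpha)})_{\alpha\in A_g}\big)+\nabla\ell\cdot(x-x^y)+\eta\|x-x^y\|_1 .
\end{equation}
Apart from the $N$ cones, they are polyhedral.

Suppose that they hold. Take $(g,\ell^*)\in Y$ with $\ell^*(x)=f(x)$, and the corresponding $y=(g,\ell)\in Y_0$. Then $t\ge g(x^y)+\nabla\ell^*\cdot(x-x^y)\ge\ell^*(x)=f(x)$.

Conversely, let $x\in P$ and $t\ge f(x)$. Put $z^c=Z_L(X_{\iota_x(c)}(x))$ for $c\in[N]$. If $\ell(x)>f(x)-\gamma$, take $x^y=x$. By \eqref{eq:sched}, the right-hand side in \eqref{eq:form} is $g(x)\le f(x)$. Otherwise take $x^y$ with $g(x^y)=\ell(x^y)$. The right-hand side is then at most $\ell(x)+\gamma\le f(x)$.
\end{proof}

For strictly convex functions, this shows that only the cones in use at one location have to be counted.

\begin{theorem}\label{th:local}
Let $f$ be the restriction to $P$ of a strictly convex function on $\R^d$. Let $\{T_\alpha\}$ be a finite family of closed subsets of $P$, indexed by labels, with multiplicity at most $N$. Suppose that each $x^0\in P$ has a neighborhood in $P$ that is a polytope, on which $f$ has a bounded formulation with labels in $\{\alpha:x^0\in T_\alpha\}$. Then $\soc(f)\le N$.
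\end{theorem}
\begin{proof}
We assign labels to cones as in systematic sampling \cite{Madow}. Choose continuous functions $\varphi_\alpha:P\to[0,1]$, equal to $1$ on $T_\alpha$, such that at most $N$ of them are positive at any point. For $x\in P$, lay consecutive intervals $J_\alpha(x)$ of lengths $\frac{N+2}{N+1}\varphi_\alpha(x)$ on the real line, starting at $0$ and in a fixed order. Their total length is less than $N+1$. For $c\in[N]$, let $U_{\alpha,c}$ be the set of $x$ such that $c$ is interior to $J_\alpha(x)$. These sets are open in $P$, and for fixed $c$ they are disjoint. An interval longer than $1$ has an integer in its interior, so $T_\alpha\subseteq\bigcup_cU_{\alpha,c}$. Put $\iota_x(c)=\alpha$ if $x\in U_{\alpha,c}$, and define it arbitrarily if there is no such $\alpha$.

Shrink each of the given neighborhoods $R$ so that, for each of its labels $\alpha$, it lies in some $U_{\alpha,\pi_R(\alpha)}$. By compactness, there are finitely many of them and $\rho>0$ such that each set $\{x\in P:\|x-x'\|_2<\rho\}$, $x'\in P$, lies in one of them, say $R(x')$. To $x'$ we associate the tangent $y=(f|_{R(x')},\ell)$, where $\ell$ supports $f$ at $x'$ on all of $\R^d$, and the map $\pi_y=\pi_{R(x')}$. The gradients are bounded. Moreover,
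\[
f(x)-\ell(x)\ge f(x)+f(x')-2f\big(\tfrac{x+x'}2\big).
\]
By strict convexity and compactness, the right-hand side is at least some $\gamma>0$ when $\|x-x'\|_2\ge\rho$. So \eqref{eq:sched} holds, and Proposition \ref{pr:share} applies.
\end{proof}

\subsection{Formulations with few cones}

For $k\le2$ the function $f_\lambda$ may be affine on segments, and we need a coloring result. Its greedy step is the one used for Borel graphs in \cite{KST}.

\begin{lemma}\label{lem:color}
Consider a graph without loops whose vertex set $Y$ is compact and semialgebraic, of dimension at most $d'$. Suppose that its edge relation is closed and semialgebraic, and that all degrees are less than $h$. Then $Y$ is a union of $(d'+1)h$ closed independent sets.
\end{lemma}
\begin{proof}
We use induction on $d'$, starting from $Y=\emptyset$ and $d'=-1$. Sets of small diameter are independent, so $Y$ has a finite partition into independent semialgebraic sets. Process them in order, and give each point the least color in $[h]$ not yet used by its neighbors. The color classes $S_1,\dots,S_h$ are semialgebraic and independent. The closure $Y'$ of $\bigcup_c(\overline{S_c}\setminus S_c)$ has dimension less than $d'$, so it is a union of $d'h$ closed independent sets. By compactness, their closed $\rho$-neighborhoods in $Y$ are still independent for some $\rho>0$. The rest of $Y$ is covered by the $h$ sets $\{y\in S_c:\dist(y,Y')\ge\rho\}$, which are closed.
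\end{proof}

\begin{theorem}\label{th:upper}
We have $\soc(f_\lambda)\le(k+d)\kappa$ if $k\ge3$, and $\soc(f_\lambda)\le4(d+2)^3\kappa$ if $k\le2$. Consequently $\soc(f^{NI})\le4(d+2)^3K\kappa$, and $\soc(f^{NI})\le(K+pd)\kappa$ if $k_1,\dots,k_p\ge3$.
\end{theorem}
\begin{proof}
Since $1<\tau<\infty$, the function $d_i$ is affine on a segment only if the segment lies on a ray from $a_i$.

Let $k\ge3$. By (G1) every $g_\sigma$ is strictly convex, and so is $f_\lambda$. Near a point $x^0$, the function $f_\lambda$ is the maximum of those $g_\sigma$ with $\sigma([k])\subseteq I(x^0)$. So it has there a bounded formulation with labels $(i,\nu)$, $i\in I(x^0)$. Apply Theorem \ref{th:local} with $T_{(i,\nu)}=T_i$, using \eqref{eq:active}.

Let $k\le2$. We may assume $n>k$, so that $d_{(k)}>0$ everywhere. Then $g_\sigma$ is continuously differentiable near every point at which it equals $f_\lambda$. Let $Y$ be the set of pairs $(\sigma,\ell)$, where $\ell$ is the linearization of $g_\sigma$ at such a point of $P$. It is compact and semialgebraic, of dimension at most $d$. We regard its elements as tangents, with pieces $g_\sigma$ defined on $P$.

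For $y=(\sigma,\ell)\in Y$, let $C_y=\{x\in P:\ell(x)=f_\lambda(x)\}$. This set is convex and $g_\sigma=\ell$ on it, so it is a point or a segment. A point $x\in C_y$ and $\sigma$ determine $\ell$. By \eqref{eq:active}, each $x$ therefore lies in at most $(d+2)(d+1)$ of these sets. Join $y=(\sigma,\ell)$ and $y'=(\sigma',\ell')$ if $\sigma\ne\sigma'$ and $C_y\cap C_{y'}\ne\emptyset$. This relation is closed and semialgebraic. The function $f_\lambda-\ell'$ is affine and nonnegative on $C_y$, so if it vanishes somewhere on $C_y$, it vanishes at an endpoint. Hence all degrees are less than $2(d+2)(d+1)$. By Lemma \ref{lem:color}, $Y$ is a union of closed independent sets $Y_1,\dots,Y_\chi$ with $\chi\le2(d+2)^3$.

By compactness there is $\gamma>0$ such that $\max\{f_\lambda-\ell,f_\lambda-\ell'\}\ge\gamma$ on $P$ whenever $(\sigma,\ell)$ and $(\sigma',\ell')$ lie in the same $Y_c$ and $\sigma\ne\sigma'$. Thus all the elements of $Y_c$ with $\ell(x)>f_\lambda(x)-\gamma$ have the same injection, which we call $\sigma_{x,c}$. If there are none, $\sigma_{x,c}$ is arbitrary. Index the cones by $[\chi]\times[k]\times[\kappa]$, choose $c(y)$ with $y\in Y_{c(y)}$, and put
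\[
\pi_y(\sigma(l),\nu)=(c(y),l,\nu),\qquad\iota_x(c,l,\nu)=(\sigma_{x,c}(l),\nu).
\]
Then \eqref{eq:sched} holds, and $\soc(f_\lambda)\le\chi k\kappa$.

For $f^{NI}$, add these bounds over the facilities with $k_j>0$, and use $\kappa$ cones for each nonzero $\mu_{jj'}$.
\end{proof}

The proof gives no bound on the number of linear constraints. We now give a small explicit formulation, at the price of a factor $O(\log n)$ in the number of cones. Let $\bar d=\max_Pd_{(1)}$. Apply Lemma \ref{lem:damp} to the norm on $[-1,1]^d$, substitute $\omega_i(x-a_i)/\bar d$, and rescale $z$. For each $\eps>0$ we obtain polyhedral functions $\Phi_i$ and maps $z_i:P\to\cC^\kappa$ such that
\begin{equation}\label{eq:switch}
\|z_i(x)\|_\infty\le1,\qquad d_i(x)\le\Phi_i(x,z)\le d_i(x)+\eps\|z-z_i(x)\|_\infty\qquad(x\in P,\ z\in\cC^\kappa).
\end{equation}
For fixed $d$ and $\tau$, each $\Phi_i$ takes $O(\log(2+\bar d/\eps))$ linear constraints.

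\begin{theorem}\label{th:compact}
Fix $d$ and $\tau$. Let $q=k+d<n$ and $\Delta=\min_P(d_{(k)}-d_{(q+1)})$. Then $\Delta>0$, and $f_\lambda$ has a formulation with $O(k\log n)$ cones and $O(nk+n\log(\bar d/\Delta))$ linear constraints.
\end{theorem}
\begin{proof}
We have $\Delta>0$ by \eqref{eq:active}. Let $J(x)$ index the $q$ largest distances at $x$, with ties broken by index. It is determined by $O(n^2)$ semialgebraic conditions of bounded complexity on $x\in\R^d$, so it takes $M=O(n^{2d})$ values \cite[Section 6.2]{Mat}.

We use a variant of superimposed codes \cite{KS}. Let $N=\lceil3q\ln(qM)\rceil$, and form sets $H_1,\dots,H_n\subseteq[N]$ by including each element independently with probability $1/q$. Given $J=J(x)$ and $i\in J$, call $c$ \emph{private} for $i$ if $c\in H_i$ and $c\notin H_{i'}$ for all other $i'\in J$. Each $c$ is private with probability $\frac1q(1-\frac1q)^{q-1}>\frac1{3q}$. By the union bound, the sets can be chosen so that all the $qM$ pairs $(J,i)$ have a private element. Take $\eps=\Delta/(q+1)$ in \eqref{eq:switch} and impose
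\[
x\in P,\qquad z^1,\dots,z^N\in\cC^\kappa,\qquad u_i\ge\Phi_i\Big(x,\sum_{c\in H_i}z^c\Big)\quad(i\in[n]),\qquad t\ge\sum_{l=1}^k\lambda_lu_{(l)} .
\]
The last inequality takes $O(nk)$ linear constraints, because the sum of the $l$ largest $u_i$ equals $\min_\theta\{l\theta+\sum_i(u_i-\theta)_+\}$ \cite{OT}.

A sum of points of $\cC^\kappa$ lies in $\cC^\kappa$. So every feasible point has $u_i\ge d_i(x)$, and hence $t\ge f_\lambda(x)$. Conversely, given $x$, put $z^c=z_i(x)$ at one private element $c$ of each $i\in J(x)$, and $z^c=0$ elsewhere. We may then take $u_i=d_i(x)$ for $i\in J(x)$, and $u_i=d_i(x)+(q+1)\eps\le d_{(k)}(x)$ for the other $i$. The $k$ largest values are unchanged, so $t=f_\lambda(x)$ is feasible.
\end{proof}

\begin{ex}
Consider the smallest enclosing circle problem, that is, $d=\tau=2$, $k=1$ and $\lambda_1=\omega_i=1$. Here $\kappa=1$. Two sets $T_i$ meet only if their points are adjacent in the farthest-point Delaunay triangulation. This is a triangulation of a convex polygon, so the demand points have a proper coloring $c:[n]\to[3]$. By compactness there is $\Delta'>0$ such that no two points of the same color satisfy $d_i(x)>d_{(1)}(x)-\Delta'$ at the same $x\in P$. With $\eps=\Delta'/2$, the system
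\[
x\in P,\qquad z^1,z^2,z^3\in\cC,\qquad t\ge\Phi_i(x,z^{c(i)})\quad(i\in[n])
\]
is exact: each cone serves the farthest point of its color. So three cones suffice for any number of demand points.
\end{ex}

\subsection{A lower bound}

We first bound the algebraic degree of the value of a conic program, in the spirit of \cite{FS,NR09}. The bound must hold without any regularity assumption and must not depend on the linear constraints.

\begin{lemma}\label{lem:value}
Consider a program with a linear objective, linear inequalities and $m$ cones, with coefficients in a countable field $\F\subset\R$. If its optimal value $v$ is attained, then $v$ is algebraic over $\F$, of degree at most $4^m$.
\end{lemma}
\begin{proof}
Add integer bounds on all the variables, keeping an optimal solution $w^*$. Write the program as $\min\{c\cdot w:Aw+b\in\mathcal K\}$, where $\mathcal K=\cQ^m\times\R_+^{m'}$. For $\eps>0$, let $w_\eps$ be the unique minimizer of
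\[
c\cdot w+\frac\eps2\|w\|_2^2+\frac1{2\eps}\dist(Aw+b,\mathcal K)^2 .
\]
The minimum is at most $v+\frac\eps2\|w^*\|_2^2$. As $\eps\to0$, the added bounds keep $w_\eps$ bounded, and its limit points are optimal. Thus $v(\eps):=c\cdot w_\eps$ tends to $v$.

Let $X$ be the projection of $Aw_\eps+b$ onto the self-dual cone $\mathcal K$. There is $Z\in\mathcal K$, orthogonal to $X$, such that $(w_\eps,X,Z)$ lies in the affine space
\begin{equation}\label{eq:kkt}
X=Aw+b+\eps Z,\qquad c+\eps w=A^TZ .
\end{equation}
Every real direction $(\dot w,\dot X,\dot Z)$ of this space satisfies
\begin{equation}\label{eq:mono}
\dot X\cdot\dot Z=\eps\|\dot w\|_2^2+\eps\|\dot Z\|_2^2 .
\end{equation}

For each factor $\nu$ of $\mathcal K$ we choose a complex variety $V_\nu$ through $(X_\nu,Z_\nu)$. If $X_\nu=0$ or $Z_\nu=0$, as happens for every scalar factor, let $V_\nu$ be the linear space given by one such equation. Otherwise $X_\nu^TJX_\nu=0$ and $Z_\nu=\theta JX_\nu$, where $J=\operatorname{diag}(-1,-1,1)$ and $\theta>0$. In this case let $V_\nu$ be the closure of $\{(X',\theta'JX'):X'^TJX'=0\}$. It is the affine cone over $\mathbb P^1\times\mathbb P^1$, embedded by the forms of bidegree $(2,1)$, so it has degree $4$. It is smooth at $(X_\nu,Z_\nu)$, and its tangent vectors there satisfy $X_\nu^TJ\dot X_\nu=0$ and $\dot Z_\nu=\dot\theta JX_\nu+\theta J\dot X_\nu$. For real tangent vectors this gives $\dot X_\nu\cdot\dot Z_\nu=\theta\dot X_\nu^TJ\dot X_\nu\le0$, because $J$ is negative semidefinite on a tangent plane of $\cQ$. In the linear cases this product is zero.

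Let $V$ be the product of the $V_\nu$ and the space of $w$. It is defined over $\mathbb Q$ and has degree at most $4^m$. By \eqref{eq:mono}, its tangent space at $(w_\eps,X,Z)$ contains no nonzero real direction of \eqref{eq:kkt}. Both spaces are defined over $\R$, so the same holds for complex directions. Hence $(w_\eps,X,Z)$ is an isolated point of the intersection of $V$ with \eqref{eq:kkt}. There are at most $4^m$ such points. They are algebraic over $\F(\eps)$ and are permuted by conjugation over this field. So there is a nonzero $F\in\F[E,T]$ with $\deg_TF\le4^m$ and $F(\eps,v(\eps))=0$.

The function $v(\eps)$ is semialgebraic, hence analytic on some $(0,\eps_0)$. There are countably many polynomials $F$, so one of them serves for uncountably many $\eps$ in this interval, and then for all of them. Divide it by the largest possible power of $E$ and let $\eps\to0$. We get $F(0,v)=0$ with $F(0,T)\ne0$.
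\end{proof}

\begin{prop}\label{pr:sum}
Let $y_1,\dots,y_K:\R^{d'}\to\R^d$ be surjective affine maps. Suppose that for each $\nu$ there is a point of $\C^{d'}$ at which $y_\nu=0$ and $y_{\nu'}\notin\Sigma$ for all $\nu'\ne\nu$. Let $g=\sum_\nu c_\nu\|y_\nu\|_\tau$ with $c_\nu>0$, and let $\F\subset\R$ be a countable field. Suppose that, for every $x$ in a nonempty open set, $g(x)$ is the attained optimal value of a program with $m$ cones and coefficients in $\F(x)$. Then $m\ge\frac12K\log_2D$.
\end{prop}
\begin{proof}
Shrinking the open set to a ball and changing signs, we may assume that all the coordinates of all the $y_\nu$ are positive on it. By Lemma \ref{lem:value}, for each $x$ in the ball there is a nonzero polynomial $F$ over $\F$ with $\deg_TF\le4^m$ and $F(x,g(x))=0$. One of these countably many polynomials serves on a set of positive measure. Since $g$ is analytic, $F(x,g(x))$ vanishes identically. It is thus enough to show that $g$ has $D^K$ distinct analytic continuations at some point.

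The set $\Omega=\{x\in\C^{d'}:y_\nu(x)\notin\Sigma\text{ for all }\nu\}$ is connected. Near a base point of $\Omega$ in the ball, let $B_\nu$ be the set of the $D$ holomorphic roots of $\Pi(y_\nu(x),T)$. Loops in $\Omega$ act on each $B_\nu$. We claim that the loops acting trivially on all the $B_{\nu'}$ with $\nu'\ne\nu$ act transitively on $B_\nu$. Since $\Pi$ is irreducible, the loops in $\C^d\setminus\Sigma$ permute its roots transitively. By homogeneity, this can be achieved with loops in an arbitrarily small ball around $0$. Lift such loops, by an affine section of $y_\nu$, to a small ball around the point given by the hypothesis. The roots of the other terms are holomorphic on that ball, so they are not permuted. Joining these loops to the base point by a path proves the claim.

Hence every sum $\sum_\nu c_\nu T_\nu$ with $T_\nu\in B_\nu$ is a continuation of $g$. Suppose that two different choices $(T_\nu)$ and $(T'_\nu)$ have the same sum, and fix $\nu$ with $h:=T_\nu-T'_\nu\ne0$. Take a loop as in the claim that sends $T'_\nu$ to $T_\nu$. It fixes $h$, which is a linear combination of roots of the other terms. Its iterates produce infinitely many elements $T'_\nu+h,\ T'_\nu+2h,\dots$ of $B_\nu$, a contradiction.
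\end{proof}

\begin{theorem}\label{th:lower}
We have
\[
\soc(f^{NI})\ge\soc_\Z(f^{NI})\ge\frac K2\big(\log_2r+(d-1)\log_2s\big).
\]
In particular, both numbers are $\Theta(K\log r)$, with constants that depend only on $d$.
\end{theorem}
\begin{proof}
The box $P^p$ is a finite union of closed sets, on each of which one ordering of the demand points sorts the distances of each facility. One of these sets has nonempty interior. There $f^{NI}$ is a positive combination of the norms of $K$ distinct maps of the forms $x_j-a_i$ and $x_j-x_{j'}$. On the affine space where one of them vanishes, each of the others is either surjective or a constant $a_i-a_{i'}$, which is not in $\Sigma$ by (G2). So a generic point of that space is as required in Proposition \ref{pr:sum}.

Given a mixed integer formulation with $m$ cones, let $\F$ be the field generated by its coefficients. Fix $x$, and fix the integer variables at values for which $(x,f^{NI}(x))$ is feasible. Minimizing $t$ is then a program over $\F(x)$ with $m$ cones and attained value $f^{NI}(x)$. Proposition \ref{pr:sum} gives the bound. The last assertion follows from Theorem \ref{th:upper}.
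\end{proof}

\begin{ex}
For one facility, $d=\tau=2$ and $k\ge3$, we get $k/2\le\soc(f_\lambda)\le k+2$. For $\tau=3/2$, $k\ge3$ and any $d$, we get $kd/2\le\soc(f_\lambda)\le2d(k+d)$.
\end{ex}

\section{Cones in the single allocation ordered median location problem}\label{sec:single}

In the single allocation model each demand point is served by its closest facility. The objective function on $P^p$ is
\[
f^{SA}(x)=\sum_{l=1}^n\lambda_lt_{(l)}(x),\qquad t_i(x)=\min_{j\in[p]}d_i(x_j).
\]
As in \cite{BPS16}, the weights $\lambda_l\ge0$ need not be monotone. Let $k\ge1$ of them be nonzero. This function is not convex in general, so integer variables are needed. They make it easier to share cones, but now a term in $p$ cannot be avoided.

\begin{theorem}\label{th:single}
We have
\[
\frac k2\log_2D\le\soc_\Z(f^{SA})\le\min\{n,k+pd\}\,\kappa .
\]
Moreover, for all $n\ge p$ and all non-increasing $\lambda$, there are a box $P$ and a nonempty open set of instances with $\omega_i=1$ for which $\soc_\Z(f^{SA})\ge\frac12\max\{k,p-1\}\log_2r$. Thus, in fixed dimension, the worst case is $\Theta((k+p)\log r)$.
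\end{theorem}
\begin{proof}
On some open set the allocation and the order are constant, and $f^{SA}$ is a positive combination of $k$ norms $\|x_j-a_i\|_\tau$. The first inequality follows as in Theorem \ref{th:lower}.

For the second one, let $q=\min\{n,k+pd\}$ and $e_i(x)=\min\{|t_i(x)-t_{(l)}(x)|:\lambda_l>0\}$. By (G3), at most $q$ of these continuous functions vanish at any $x$. By compactness there is $\Delta>0$ such that $J(x)=\{i:e_i(x)<\Delta\}$ always has at most $q$ elements. Take $\eps=\Delta/2$ in \eqref{eq:switch} and impose
\begin{gather*}
x\in P^p,\qquad z^c\in\cC^\kappa,\quad\|z^c\|_\infty\le1\quad(c\in[q]),\qquad t\ge\sum_{l=1}^n\lambda_lu_{(l)},\\
\xi_i\in\{x_1,\dots,x_p\},\qquad\zeta_i\in\{z^1,\dots,z^q\},\qquad\Phi_i(\xi_i,\zeta_i)\le u_i\le\bar d+\Delta\qquad(i\in[n]).
\end{gather*}
The selections and the sorting involve only bounded variables, so they can be written with binary variables and linear constraints. Every feasible point has $u_i\ge t_i(x)$, and hence $t\ge f^{SA}(x)$. Conversely, given $x$, let $\xi_i$ be a closest facility to $a_i$. Give each $i\in J(x)$ its own block $z^c=z_i(\xi_i)$, and take $u_i=t_i(x)$. The other $i$ select any block and take $u_i=t_i(x)+\Delta$. If $\lambda_l>0$, then $u_i>t_{(l)}(x)$ implies $t_i(x)>t_{(l)}(x)$, so $u_{(l)}=t_{(l)}(x)$. Thus $t=f^{SA}(x)$ is feasible.

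For the last bound we may assume $k<p-1$. Take $a_1,\dots,a_p$ at mutual $\ell_\infty$-distances greater than $d+1$, and the other points at $\ell_\tau$-distance less than $1$ from $a_p$. Let $P$ contain the cubes $a_j+[-1,1]^d$, $j\in[p]$. To any mixed integer formulation add the constraints
\[
x_j\in a_j+[-1,1]^d\quad(j<p),\qquad x_p=a_p,\qquad t=\Lambda:=\textstyle\sum_l\lambda_l,
\]
and maximize $\sum_{j<p}c_j\cdot(x_j-a_j)$. Here $t_j(x)=\|x_j-a_j\|_\tau$ for $j<p$, and $t_i(x)<1$ for $i\ge p$. Let $\tau^*=r/(r-s)$ be the dual exponent, $\gamma_j=\|c_j\|_{\tau^*}$ and $\Gamma=\sum_{j<p}\gamma_j$.

The vector $(\lambda_1,\dots,\lambda_{p-1})/\Lambda$ is not constant, so the convex hull of its permutations contains a neighborhood of the uniform vector in the simplex. It therefore contains $\gamma/\Gamma$ when all the $\gamma_j$ are close to $1$. For such $c$ the objective is at most
\[
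\sum_{j<p}\gamma_jt_j(x)\le\Gamma f^{SA}(x)/\Lambda\le\Gamma .
\]
Equality is attained when each $x_j-a_j$ is the unit vector dual to $c_j$. So the optimal value is $\sum_{j<p}\|c_j\|_{\tau^*}$ on an open set of $c$. Fix the integer variables at an optimum, and apply Proposition \ref{pr:sum} with exponent $\tau^*$ to the $p-1$ maps $c\mapsto c_j$. The corresponding value of $D$ is $r(r-s)^{d-1}\ge r$.
\end{proof}

\section{Reduction of the dependence on the dimension for Euclidean distances}\label{sec:euclid}

If $\tau$ is not an integer, Theorem \ref{th:lower} shows that each nonzero weight costs at least $d/2$ cones. For $\tau=2$ it only gives $1/2$, against the $d-1$ of Theorem \ref{th:upper}. In this section we show that the lower bound has the right order when $k$ is large. We split each distance locally into a quartic polynomial and a remainder that takes three cones. The polynomials are then added up and represented all at once.

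Positively curved functions can be represented with cones by the work of Scheiderer \cite{Sch}. We need a count for quartics, which we obtain from localizing matrices \cite{Las}.

\begin{lemma}\label{lem:quartic}
Let $g$ be a polynomial of degree at most $4$ on $\R^d$ with positive definite Hessian at $x^0$. On a small cube centered at $x^0$, it has a bounded formulation with at most $d+3M$ cones, where $M=\binom{d+2}3+\binom{d+3}4$.
\end{lemma}
\begin{proof}
First let $h(v)=v^2+\alpha v^3+\beta v^4$, and let $|y|\le1$. Then $h(v)-h(y)-h'(y)(v-y)=(v-y)^2q_y(v)$, where
\[
q_y(v)=1+\alpha(v+2y)+\beta(v^2+2vy+3y^2).
\]
In the basis $(1-v)^2$, $1-v^2$, $(1+v)^2$, the constant $1$ has coordinates $\frac14,\frac12,\frac14$. So every $q_y$ has positive coordinates if $|\alpha|$ and $|\beta|$ are small. Let $\mathrm L$ be a linear functional on the polynomials of degree at most $4$, with $\mathrm L(1)=1$, $\mathrm L(v)=y$ and
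\[
\begin{pmatrix}\mathrm L(b)&\mathrm L(bv)\\\mathrm L(bv)&\mathrm L(bv^2)\end{pmatrix}\succeq0
\]
for the three basis elements $b$. Then $\mathrm L(h)\ge h(y)$, with equality for the evaluation at $y$. This gives a bounded formulation of $h$ on $[-1,1]$ with three cones.

In general, assume $x^0=0$. Powers of linear forms span the forms of each degree, so the terms of $g$ of degrees $3$ and $4$ can be written as $\sum_{\nu\le M}(\alpha_\nu\ell_\nu^3+\beta_\nu\ell_\nu^4)$ with $\ell_\nu$ linear. For small $\eps>0$, the quadratic part of $g$ minus $\eps\sum_\nu\ell_\nu^2$ is still convex, and it takes $d$ cones. With $v=\ell_\nu/\delta$ we have
\[
\eps\ell_\nu^2+\alpha_\nu\ell_\nu^3+\beta_\nu\ell_\nu^4=\eps\delta^2\Big(v^2+\frac{\alpha_\nu\delta}\eps v^3+\frac{\beta_\nu\delta^2}\eps v^4\Big).
\]
For small $\delta$, the first case applies on any cube on which $|\ell_\nu|\le\delta$ for all $\nu$.
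\end{proof}

\begin{theorem}\label{th:euclid}
Let $\tau=2$. There is a constant $c_d$, depending only on $d$, such that $\soc(f_\lambda)\le3k+c_d$. Consequently $\soc(f^{NI})\le3(k_1+\dots+k_p)+(d-1)k_0+pc_d$.
\end{theorem}
\begin{proof}
By Theorem \ref{th:upper} we may assume $k\ge4$. Put $\rho_i(x)=\|x-a_i\|_2$. For $b>0$ and $v=\rho_i-b$ we have the identity
\begin{equation}\label{eq:split}
\rho_i=\Big(b+\frac{\rho_i^2-b^2}{2b}-\frac{(\rho_i^2-b^2)^2}{8b^3}\Big)+e_{i,b},\qquad e_{i,b}=\frac{v^4+4bv^3}{8b^3}.
\end{equation}
The term in parentheses is a quartic polynomial in $x$.

\emph{The remainders.} Let $S\ge\|x\|_2^2$ be a variable common to all $i$, which takes $d$ cones. On a polytope where $\rho_i\ge b$, the inequality $u\ge e_{i,b}(x)$ is modeled by $m_0=1$ and
\begin{gather*}
(m_j,m_{j-1},m_{j+1})\in\cC\quad(j=1,2,3),\\
b^2+2bm_1+m_2\ge S-2a_i\cdot x+\|a_i\|_2^2,\qquad8b^3u\ge m_4+4bm_3 .
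\end{gather*}
Indeed, $m_1\le\sqrt{m_2}$ gives $b+\sqrt{m_2}\ge\rho_i$, that is, $m_2\ge v^2$. The other two cones give $m_3\ge m_2^{3/2}$ and $m_4\ge m_2^2$, so $u\ge e_{i,b}(x)$. Equality is attained at $S=\|x\|_2^2$ and $m_j=v^j$. We label these three cones $(i,b,j)$.

\emph{The polynomial parts.} Let $2\rho_0$ be the least distance between two demand points. Call $i$ \emph{far} from $x^0\in P$ if $\rho_i(x^0)\ge\rho_0$. At most one index is not far, so each $g_\sigma$ has at least three far terms. The Hessian of $\rho_i$ at $x^0$ is positive semidefinite, with kernel spanned by $x^0-a_i$. By (G1) and compactness, there is $\mu>0$, independent of $x^0$ and $\sigma$, such that the sum of the far terms of $g_\sigma$ has Hessian at least $\mu I$ at $x^0$.

Let $0<h\le\rho_0/4$ and $\theta_1,\dots,\theta_n\in\R$. For each far $i$, choose $b\in\theta_i+h\Z$ with $b+h\le\rho_i(x^0)\le b+2h$. Then $b\ge\rho_0/2$, and the Hessian of $e_{i,b}$ at $x^0$ is $O(h)$, uniformly in $x^0$ and $\theta$. Hence we can fix $h$ so small that the following always holds: when \eqref{eq:split} is applied to the far terms of $g_\sigma$, the sum of the polynomial parts has positive definite Hessian at $x^0$.

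\emph{Local formulations.} Near $x^0$, the function $f_\lambda$ is the maximum of those $g_\sigma$ with $d_{\sigma(l)}(x^0)=d_{(l)}(x^0)$ for all $l\in[k]$. If the groups of equal distances at $x^0$ have sizes $n_1,n_2,\dots$, then $\sum_c(n_c-1)\le d$ by (G3). So there are at most $\prod_cn_c!\le(d+1)!$ such $\sigma$. Apply Lemma \ref{lem:quartic} to the polynomial part of each of them, and use $d-1$ cones for an index that is not far. We obtain a bounded formulation of $f_\lambda$ on a neighborhood of $x^0$. It has three labelled cones for each far $i\in I(x^0)$, and at most $N_0=2d+(d+1)!\,(d+3M)$ other cones.

\emph{Gluing.} For $b\in\theta_i+h\Z$ with $b\ge\rho_0/2$, let
\[
T_{(i,b,j)}=\{x\in T_i:b+h\le\rho_i(x)\le b+2h\}.
\]
Only finitely many of these closed sets are nonempty, and the formulation at $x^0$ uses a label only if its set contains $x^0$. Any $d+1$ of the functions $\rho_i$ map $P$ to a null set of $\R^{d+1}$. So for almost all $\theta$, no $x\in P$ has $\rho_i(x)\in\theta_i+h\Z$ for more than $d$ indices $i$. Fix such a $\theta$. By \eqref{eq:active}, the sets $T_{(i,b,j)}$ have multiplicity at most $3(k+2d)$, and so do their $\eta$-neighborhoods for some $\eta>0$.

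Shrink the neighborhood of each $x^0$ to diameter less than $\eta$. Slightly enlarge the cells of a fine grid on $P$, and intersect them with $P$. This gives finitely many closed boxes, with multiplicity at most $2^d$, whose interiors relative to $P$ cover $P$. If the grid is fine enough, each box lies in one of the neighborhoods, and it inherits its formulation. Give the at most $N_0$ other cones of each box new labels of their own. For each label $\alpha$, let $T'_\alpha$ be the union of the boxes that use it. These sets have multiplicity at most $3(k+2d)+2^dN_0$. Since $f_\lambda$ is strictly convex, Theorem \ref{th:local} completes the proof.
\end{proof}

\begin{cor}
For every $d$ and every rational $\tau\in(1,2]$ there is a constant $c_{d,\tau}$ such that
\[
\tfrac12\,k\log_2(rs^{d-1})\le\soc(f_\lambda)\le3\,k\log_2(rs^{d-1})+c_{d,\tau}.
\]
\end{cor}
\begin{proof}
The lower bound is Theorem \ref{th:lower} with $p=1$. For $\tau=2$, the upper bound is Theorem \ref{th:euclid}. For $1<\tau<2$ we have $2\le s<r<2s$, so $\lceil\log_2r\rceil\le2\log_2s$ and $\kappa\le2\log_2D$. Then Theorem \ref{th:upper} applies.
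\end{proof}

\section{Conclusions}

In fixed dimension and general position, the number of cones needed by a continuous multifacility ordered median problem is governed by its nonzero weights and not by its demand points. It is $\Theta(K\log r)$ for multiple allocation, where integer variables do not lower its order, and $\Theta((k+p)\log r)$ in the worst case for single allocation. For $1<\tau\le2$, the asymptotic cost of a $\lambda$-weight in the multiple allocation model is determined within a factor $6$ in every dimension.

These results concern exact representability on a bounded domain, and we make no claim about running times. We do not know whether the upper bounds hold without general position, or whether the factor $\log n$ in Theorem \ref{th:compact} can be removed with a comparable number of linear constraints. The dependence on $d$ also remains open for integer $\tau\ge3$.

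\end{document}
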